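# Voting rules as error-correcting codes: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Social choice; Voting; Adversarial noise; Lower bounds; Footrule distance

**Abstract**

The main theorem of Procaccia, Shah, and Zick (2016) states that, under four metrics on rankings, votes with average error $t$ can force every voting rule to err by roughly $2t$, for all $t$ up to a constant fraction of the diameter. We give a short elementary proof for the Kendall tau, Cayley, and maximum displacement distances, at full strength and with weaker hypotheses. For the footrule distance over $m$ alternatives, the theorem is false as stated: we prove its conclusion for all $t<m$ and refute it at $t=m$. We also show that it holds on the whole range originally claimed, up to an additive loss of $8t^2/m^2$.

## 1. Introduction

Suppose that $n$ agents estimate an unknown true ranking of $m$ alternatives, and we know only that the average distance of their votes from the truth is at most $t$. Procaccia, Shah, and Zick [6] introduced this model and studied the smallest error $k(t)$ that a voting rule can guarantee in it.

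By the triangle inequality, any two rankings that could be the truth are within $2t$ of each other. Hence $k(t)\le d^{\downarrow}(2t)$, where $d^{\downarrow}(x)$ is the largest value of the metric that does not exceed $x$. The main theorem of [6] asserts that this bound is attained. We restate it, writing $\{x\}$ for the fractional part of $x$.

> **Theorem 5 of [6].** *Let $d$ be the Kendall tau, footrule, maximum displacement, or Cayley distance, and let $D$ be its diameter. There is a threshold $T=\Theta(D)$ such that $k(t)\ge d^{\downarrow}(2t)$ whenever $t\le T$ and either*
>
> 1. *$n$ is even, or*
> 2. *$n$ is odd and, for some $L\ge2$, we have $\{2t\}\in(1/L,1-1/L)$ and $n\ge\Theta(LD)$.*

The published argument is several pages long. It uses the theorems that every natural number is a sum of three triangular numbers and a sum of four squares. It determines the exact set of possible ground truths for three of the metrics, and then argues that one additional vote leaves this set unchanged when $n\ge 2LD+1$.

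**Our approach.** A lower bound needs only *one* possible ground truth far from the rule's output. We construct it directly and never determine the others. Since it no longer matters which rankings are excluded, one inequality handles both parities of $n$. The number theory is also unnecessary: the construction must fit within $m$ alternatives, but it may use many blocks.

**Our results.** Theorem 1 proves the lower bound on the following ranges.

| Distance | Range claimed in [6] | Range proved here |
|---|---|---|
| Kendall tau | $t\le m^2/144$ | $t\le m^2/36$ |
| Footrule | $t\le m^2/64$ | $t<m$ (best possible) |
| Cayley | $t\le m/4$ | all $t$ |
| Maximum displacement | $t\le m/4$ | $t\le m/4$ |

For odd $n$, we also drop the condition $\{2t\}<1-1/L$. The whole proof is in Section 3.1.

For the footrule we do not prove the published statement, because it is false. Theorem 2 shows that neither of its parts holds with a threshold $T>m$, whereas $D=\Theta(m^2)$. Theorem 3 gives an approximate version on a quadratic range. These two results are not used in the proof of Theorem 1.

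**Related work.** The closest work is [6] itself, and we know of no other proof or earlier correction of its main theorem. From it we take the profile split between two rankings, the use of one extra vote for odd $n$, and the reversal of blocks for the Kendall tau distance. Our maximum displacement construction is theirs. Our Cayley and footrule constructions differ from theirs and rest on two classical facts: a transposition can merge two cycles, and the footrule is twice the total displacement in one direction. See [3,4] for background on these metrics.

Benadè, Kahng, and Procaccia [1] also study votes that are accurate on average, while Liu and Moitra [5] allow unbounded corruption of some votes in a probabilistic model. Cameron and Gadouleau [2] study the minimax distance of a set of permutations under the Hamming metric, where they call it *remoteness*.

## 2. Preliminaries

The alternatives are $1,\dots,m$. A ranking is a permutation $\sigma$, where $\sigma(a)$ is the position of alternative $a$. The identity ranking is $\iota$. Permutations are composed from right to left, so multiplying $\sigma$ on the right by the transposition $(a\;b)$ swaps the positions of $a$ and $b$. The four metrics are as follows.

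- *Kendall tau:* $d_{KT}(\rho,\tau)$ counts the pairs of alternatives that $\rho$ and $\tau$ order differently.
- *Footrule:* $d_{FR}(\rho,\tau)=\sum_a|\rho(a)-\tau(a)|$.
- *Cayley:* $d_{CY}(\rho,\tau)$ is the least number of transpositions whose product is $\rho^{-1}\tau$.
- *Maximum displacement:* $d_{MD}(\rho,\tau)=\max_a|\rho(a)-\tau(a)|$.

Their diameters $D$ are $\binom m2$, $\lfloor m^2/2\rfloor$, $m-1$, and $m-1$, respectively. The differences $\tau(a)-\rho(a)$ sum to zero, so $d_{FR}(\rho,\tau)$ is twice the sum of the positive ones. It is therefore even, and for every set $S$ of alternatives,

$$d_{FR}(\rho,\tau)\ge 2\sum_{a\in S}\bigl(\tau(a)-\rho(a)\bigr).\tag{1}$$

A profile $\pi$ is a list of $n$ rankings, and $d(\pi,\tau)$ is their average distance from $\tau$. For $t>0$, the possible ground truths form the set $\mathcal B_t(\pi)=\{\tau: d(\pi,\tau)\le t\}$. The best guarantee available to a voting rule is

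$$k(t)=\max_{\pi}\ \min_{\rho}\ \max_{\tau\in\mathcal B_t(\pi)}d(\rho,\tau),$$

where $\pi$ ranges over the profiles of $n$ votes with $\mathcal B_t(\pi)\ne\emptyset$, and $\rho$ ranges over all rankings.

Call $(n,t)$ *admissible* if $n$ is even or $n\cdot\{2t\}\ge D$. This covers both parts of Theorem 5 of [6], because $\{2t\}>1/L$ and $n\ge LD$ imply $n\cdot\{2t\}\ge D$.

## 3. Worst-case error

### 3.1. Lower bounds

**Lemma 1.** *Let $(n,t)$ be admissible and let $r=d^{\downarrow}(2t)$. Suppose there are a ranking $\sigma$ and a number $r'$ such that, for every ranking $\rho$, some ranking $\tau$ satisfies*

$$d(\iota,\tau)+d(\tau,\sigma)\le r\qquad\text{and}\qquad d(\rho,\tau)\ge r'.\tag{2}$$

*Then $k(t)\ge r'$.*

**Proof.** Let $\pi$ contain $\lceil n/2\rceil$ copies of $\iota$ and $\lfloor n/2\rfloor$ copies of $\sigma$. It suffices to show that each $\tau$ in (2) lies in $\mathcal B_t(\pi)$. For even $n$, we have $2d(\pi,\tau)\le r\le 2t$. For odd $n$, we have

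$$2d(\pi,\tau)\le r+\frac rn\le\lfloor 2t\rfloor+\frac Dn\le 2t.\qquad\square$$

**Theorem 1.** *Let $(n,t)$ be admissible. Then $k(t)\ge d^{\downarrow}(2t)$ for $d_{KT}$ if $t\le m^2/36$, for $d_{FR}$ if $t<m$, for $d_{CY}$ always, and for $d_{MD}$ if $t\le m/4$.*

**Proof.** Let $r=d^{\downarrow}(2t)$, which we may assume is positive. For each metric we verify (2) with $r'=r$.

***The Kendall tau distance.*** Take the largest $b$ with $\binom b2\le r$, and write $r=\binom b2+c$, so that $0\le c\le b-1$. From $(b-1)^2<2r\le 4t\le m^2/9$ we get $b+2c\le 3(b-1)+1\le m$. We can therefore cut $\iota$ into consecutive blocks: one of size $b$, then $c$ of size two, and singletons for the rest. Exactly $r$ pairs of alternatives lie within a block. Let $\sigma$ reverse every block.

Given $\rho$, let $\tau$ keep the blocks in place and order each block oppositely to $\rho$. Then $d(\rho,\tau)\ge r$. On each pair within a block, $\tau$ disagrees with exactly one of $\iota$ and $\sigma$, and on every other pair it agrees with both. Thus $d(\iota,\tau)+d(\tau,\sigma)=r$.

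***The footrule distance.*** Here $r=2s$ for an integer $s\le m-1$. Let $\sigma=(1\;\;s+1)$, so that $d(\iota,\sigma)=r$.

Given $\rho$, write $\{1,s+1\}=\{a,b\}$ with $\rho(a)<\rho(b)$. Choose $\tau\in\{\iota,\sigma\}$ with $\tau(a)=s+1$ and $\tau(b)=1$. Let $S$ consist of the first $p=\rho(a)$ alternatives in $\rho$. It contains $a$ but not $b$, so its positions in $\tau$ sum to at least $(s+1)+(2+\dots+p)$. Its positions in $\rho$ sum to $1+\dots+p$. By (1), $d(\rho,\tau)\ge2s=r$.

***The Cayley distance.*** Here $r\le m-1$. Let $c_i=(i\;\;i+1)$ and $\sigma=c_1c_2\cdots c_r$.

Given $\rho$, start with $\tau=\iota$. For $i=1,\dots,r$ in turn, replace $\tau$ by $\tau c_i$ if $i$ and $i+1$ lie in different cycles of $\rho^{-1}\tau$. Each replacement merges those two cycles, so at the end $1,\dots,r+1$ lie in one cycle of $\rho^{-1}\tau$. Connecting $r+1$ points takes at least $r$ transpositions, so $d(\rho,\tau)\ge r$.

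If $\tau$ uses $j$ of the factors $c_i$, then $d(\iota,\tau)\le j$. Inserting an omitted factor costs one transposition, since $\alpha c_i\beta=\alpha\beta(\beta^{-1}c_i\beta)$. Hence $d(\tau,\sigma)\le r-j$.

***The maximum displacement distance.*** Here $2r\le m$. Let $\sigma=\prod_{i=1}^r(i\;\;r+i)$, so that $d(\iota,\sigma)=r$. Given $\rho$, let $a$ be its first alternative. Take $\tau=\iota$ if $a>r$, and $\tau=\sigma$ otherwise. Then $d(\rho,\tau)\ge\tau(a)-1\ge r$. $\square$

### 3.2. Upper bound for the footrule distance

From now on, $d=d_{FR}$. The footrule argument in [6] reverses blocks of sizes $2m_i$. For each pair of alternatives in positions $j$ and $2m_i+1-j$ of a block, it bounds their joint contribution $M_{i,j}(\rho)$ to the distance. Its last display sums these contributions over $j=1,\dots,2m_i$, which counts each pair twice.

**Example 1.** Let $t=4$, and split the votes evenly between $1234$ and $4321$. Here alternatives are listed from first to last, and any further alternatives follow in a fixed order. This is the construction of [6] with one block of size four. The possible ground truths are $1234$, $1324$, $4231$, and $4321$. Their distances from $1432$ are $4$, $4$, $6$, and $6$, all below the claimed bound of $8$.

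Theorem 1 handles $t<m$ with a different profile. At $t=m$, no profile works.

**Theorem 2.** *For every integer $s\ge m$ there is an $\varepsilon_0>0$, depending only on $m$ and $s$, such that $k(t)\le 2s-2$ for all $n$ and all $t\le s+\varepsilon_0$.*

**Proof.** Suppose not. Distances are even and $\mathcal B_t(\pi)$ grows with $t$. So for every $j\ge1$ there is a profile $\pi_j$, of some size, such that every ranking is at distance at least $2s$ from some member of $\mathcal B_{s+1/j}(\pi_j)$. Pass to a subsequence along which this set is constant and the empirical distribution of the votes converges. Let $v$ be a random ranking with the limiting distribution, and put

$$f(\tau)=\mathbb E\,d(v,\tau),\qquad B=\{\tau:f(\tau)\le s\}.$$

The constant set is contained in $B$. Hence for every ranking $\rho$ we can choose

$$\bar\rho\in B\quad\text{with}\quad d(\rho,\bar\rho)\ge2s.\tag{3}$$

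We show in three steps that this forces $s\le m-1$.

***The possible ground truths.*** Let $I_a=[\ell_a,u_a]$ be the smallest interval that contains $v(a)$ with probability one, and let $w_a=u_a-\ell_a$. For every $\rho$,

$$2s\le d(\rho,\bar\rho)\le f(\rho)+f(\bar\rho)\le f(\rho)+s,\tag{4}$$

so $f(\rho)\ge s$. Now take $\rho\in B$. Then (4) holds with equality throughout, so the triangle inequality is tight in every coordinate for every value of $v$ that has positive probability. Thus $I_a$ lies between $\rho(a)$ and $\bar\rho(a)$, and $\sum_a w_a\le 2s$.

Let $v'$ be an independent copy of $v$, and let $F_a(j)=\Pr[v(a)\le j]$. Counting the unit gaps between $v(a)$ and $v'(a)$ gives

$$s\le\mathbb E f(v')=\sum_a\sum_{j=\ell_a}^{u_a-1}2F_a(j)\bigl(1-F_a(j)\bigr)\le\frac12\sum_a w_a\le s.$$

Hence $\sum_a w_a=2s$, and every $F_a(j)$ in the sum equals $1/2$. That is, $v(a)$ is uniformly distributed on $\{\ell_a,u_a\}$. It follows that

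$$f(\tau)=s+\sum_a\operatorname{dist}(\tau(a),I_a).$$

So $B$ consists of exactly the rankings that place every $a$ in $I_a$. For $\tau\in B$, the inequality $d(\tau,\bar\tau)\ge\sum_a w_a$ then forces $\tau(a)$ and $\bar\tau(a)$ to be opposite endpoints of $I_a$. In particular:

> $(*)$ A ranking that places every $a$ in $I_a$ places every $a$ at an endpoint of $I_a$.

Relabel the alternatives so that $\iota\in B$, and put $\sigma=\bar\iota$. The endpoints of $I_a$ are now $a$ and $\sigma(a)$.

***No long cycles.*** Suppose that $\sigma$ has a cycle of length at least three, with least element $p$. Let $q=\sigma(p)$ and $q'=\sigma^{-1}(p)$. These are distinct and larger than $p$, and we have $I_p=[p,q]$ and $I_{q'}=[p,q']$.

If $q'<q$, swap alternatives $p$ and $q'$ in $\iota$. If $q<q'$, swap them in $\sigma$. In both cases they end up in positions $p$ and $\min(q,q')$, and the latter position goes to the alternative with the longer interval. Every alternative is still in its interval, but this one is in the interior, contradicting $(*)$. So $\sigma$ is a product of disjoint transpositions.

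***No overlapping transpositions.*** Suppose that two of them, $(p\;q)$ and $(p'\;q')$, satisfy $p<p'<\min(q,q')$. Let $\rho=(p'\;q)$. The ranking $\bar\rho\in B$ places each $a$ at $a$ or $\sigma(a)$, so it either fixes or swaps each of the pairs $\{p,q\}$ and $\{p',q'\}$. Their contributions to $d(\rho,\bar\rho)$ are as follows.

| Pair | If fixed | If swapped |
|---|---|---|
| $\{p,q\}$ | $q-p'$ | $(q-p)+(p'-p)$ |
| $\{p',q'\}$ | $q-p'$ | $(q'-p')+\lvert q-q'\rvert$ |

In each row the last entry is the maximum. The four alternatives therefore contribute at most

$$2\bigl(\max(q,q')-p\bigr)<2(q-p)+2(q'-p')=w_p+w_q+w_{p'}+w_{q'}.$$

Every other alternative $a$ is fixed by $\rho$ and contributes at most $w_a$. Thus $d(\rho,\bar\rho)<2s$, contradicting (3).

The transpositions of $\sigma$ therefore span pairwise disjoint subintervals of $[1,m]$. Their total length is $\frac12\sum_a w_a=s$, so $s\le m-1$, a contradiction. $\square$

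**Corollary 1.** *Let $m\ge4$. For the footrule distance, part 1 of Theorem 5 of [6] fails if $T\ge m$, and part 2 fails if $T>m$.*

**Proof.** The ranking $(1\;m)(2\;3)$ is at distance $2m$ from $\iota$. By Theorem 2 with $s=m$, for all sufficiently small $\varepsilon\ge0$ and all $n$,

$$k(m+\varepsilon)\le 2m-2<d^{\downarrow}(2m+2\varepsilon).$$

For part 1, take $\varepsilon=0$. For part 2, take a sufficiently small $\varepsilon$ with $0<\varepsilon<\min(1/4,\,T-m)$, and any $L>1/(2\varepsilon)$. $\square$

## 4. Approximations for large average error

Although the exact footrule bound fails, the factor of two remains asymptotically correct for $m\le t=o(m^2)$. To show this, we replace the single transposition in the proof of Theorem 1 by several.

**Theorem 3.** *Let $(n,t)$ be admissible, with $m\le t\le m^2/8$. Under the footrule distance,*

$$k(t)\ge d^{\downarrow}(2t)-\frac{8t^2}{m^2}.$$

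**Proof.** The range is empty unless $m\ge 8$. Write $d^{\downarrow}(2t)=2s$. The distance $2m$ is attained, so $m\le s\le t$. Put

$$h=\left\lceil\frac{s}{m-1}\right\rceil\ge2,\qquad \ell=\left\lfloor\frac sh\right\rfloor,\qquad w=\ell-h+1.$$

We have $s\ge(h-1)(m-1)+1\ge hm/2$, so $h\le2s/m$ and $2h^2\le 8s^2/m^2\le s$. Hence $2h\le\ell\le m-1$, which gives $h\le w$ and $w+h\le m$. Let $\sigma=\prod_{i=1}^h(i\;\;w+i)$, and let $X$ be the set of $2h$ alternatives that it moves.

Given $\rho$, let $S$ be its shortest prefix containing $h$ members of $X$. Let $\tau$ place these members in positions $w+1,\dots,w+h$ and the other members of $X$ in positions $1,\dots,h$, each in any order. Let it fix all alternatives outside $X$.

For $1\le j\le h$, the alternative in position $j$ of $\tau$ contributes at most $w+2(h-j)$ to $d(\iota,\tau)+d(\tau,\sigma)$. The one in position $w+j$ contributes at most $w+2(j-1)$. Summing over $j$,

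$$d(\iota,\tau)+d(\tau,\sigma)\le 2h(w+h-1)=2h\ell\le2s.$$

The members of $S\setminus X$ have distinct positions greater than $h$ in $\tau$. So the positions of $S$ in $\tau$ sum to at least $hw+(1+\dots+|S|)$. By (1) and the inequality $h\ell\ge s-h+1$,

$$d(\rho,\tau)\ge2hw=2h\ell-2h(h-1)\ge2s-2(h^2-1)\ge 2s-\frac{8t^2}{m^2}.$$

Lemma 1 completes the proof. $\square$

## 5. Discussion

**The effect of the correction.** The qualitative conclusion of [6] stands: under none of the four metrics can a deterministic rule replace the guarantee $2t$ by $ct$ for a constant $c<2$. The correction concerns only exact equality for the footrule when $t\ge m$.

**The size of the footrule gap.** For even $n$ and integers $t$ with $m\le t\le m^2/8$, Theorem 2 gives $k(t)\le 2t-2$, while Theorem 3 allows a loss of order $t^2/m^2$. We have not determined the true order of the loss.

**Odd numbers of votes.** Our counterexample to part 2 lets $L$ depend on $m$, as the original statement permits. It leaves open whether the exact footrule bound holds on a quadratic range when $L$ is a fixed constant.
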